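\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\sumk}{\sum_{k=1}^N}
\newcommand{\Rw}{R_k^*w_k}
\newcommand{\El}{\underline{E}}
\newcommand{\un}{u^{(n)}}
\newcommand{\uz}{u^{(0)}}

\title{Additive Schwarz Methods for Convex Optimization\\ with Deflation of Unknown Flat Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known iteration bounds for additive Schwarz methods for composite convex optimization, with or without backtracking, grow like a power of $1/\mu$, where $\mu$ is the sharpness constant of the energy. We show that $\mu$ can be replaced by the sharpness constant modulo an arbitrary $m$-dimensional subspace that is unknown to the method. The price is a factor polynomial in $m$ and in a logarithm of the problem parameters. The result holds in reflexive Banach spaces, for nonlinear and inexact local solvers, and for a nonsmooth term that is accessible only through its values and the local problems. For smooth problems, a second method needs none of the problem constants and pays only one logarithm per flat direction. Without sharpness, it replaces the radius of the initial sublevel set by a Kolmogorov width. For an obstacle problem with high-contrast coefficients, the bound on the number of one-level Schwarz sweeps drops from linear to polylogarithmic in the contrast.
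\end{abstract}

\section{Introduction}
We consider the composite convex optimization problem
\begin{equation}\label{model}
\min_{u\in V}\{E(u):=F(u)+G(u)\}
\end{equation}
on a reflexive Banach space $V$. The functional $F\colon V\to\mathbb R$ is convex and Fr\'echet differentiable, $G\colon V\to\overline{\mathbb R}$ is proper, convex, and lower semicontinuous, and $E$ is coercive. We fix a minimizer $u^*$ and write $E^*=E(u^*)$. We ask how many rounds of parallel local solves, called sweeps, are needed to reduce the energy error to $\epsilon$.

The theory of Schwarz methods for linear problems~\cite{TW,Xu} was extended to convex minimization in~\cite{TX}, and an abstract framework for~\eqref{model} was given in~\cite{Park20}. Within that framework, Park proposed momentum~\cite{Park21} and backtracking~\cite{Park22} as acceleration schemes. The main theorems of~\cite{Park22} bound the error in terms of an average of additive Schwarz condition numbers. In the model case of quadratic smoothness and growth, they give $O((\kappa/\mu)\log(1/\epsilon))$ sweeps, where $\kappa$ is the condition number and $\mu$ is the sharpness constant. Later work treats semicoercive problems~\cite{LP}, randomized orderings~\cite{JPX}, and exact contraction factors of successive methods~\cite{Park26}. In these estimates, one flat direction of the energy that the space decomposition misses is enough to spoil the rate. The robust bounds of~\cite{LP} require such directions to be sums of local kernel elements.

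Much more is known for linear problems. The conjugate gradient method pays only a logarithmic price for each small outlying eigenvalue~\cite{AL}, as if it had deflated the eigenvector~\cite{Nic} without being given it. This explains the robustness of Schwarz and multigrid preconditioning under coefficient jumps~\cite{GH,XZ}. For nonquadratic problems in Euclidean space, a polylogarithmic dependence on the global condition number was obtained in~\cite{Kelner} for sums of noninteracting smooth strongly convex functions, and large outlying eigenvalues were treated in~\cite{DR}. These arguments use an inner product and a spectral or orthogonal splitting. Neither is available for~\eqref{model}. Moreover, local solves supply neither a subgradient nor the proximal map of $G$, and a long step along an approximate flat direction may leave $\dom G$.

This paper shows that additive Schwarz methods can nevertheless deflate flat directions. Let $\mu_m$ be the sharpness constant of $E$ modulo any subspace of dimension $m$. In the model case, Theorem~\ref{Thm:main} reduces the number of sweeps to
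\[
\frac{\kappa}{\mu_m}\,\operatorname{poly}\Bigl(m,\log\frac\kappa\mu\Bigr)\log\frac1\epsilon .
\]
When $m$ and $\kappa/\mu_m$ are bounded, this is an exponential improvement in $\kappa/\mu$, also over the order $\sqrt{\kappa/\mu}$ that momentum aims at. The theorem covers nonsmooth $G$ and all the smoothness and sharpness exponents of~\cite{Park22}. For $G=0$, Theorem~\ref{Thm:smooth} gives a tighter bound and also improves the estimate of~\cite{Park22} that does not assume sharpness. Both theorems concern new algorithms, and neither counts the work in auxiliary problems whose dimension is independent of $\dim V$ and $N$.

Both algorithms use the same mechanism. When the iteration stalls, we double its linearized model and add the result to the energy. After logarithmically many doublings, this either certifies near optimality or causes a long move, and a volume argument limits the number of long moves. Feeding back a residual is familiar from iterative refinement and Bregman iteration~\cite{Osher}. The volume argument adapts Khachiyan's rounding procedure~\cite{Kha} and the analysis of reduced bases~\cite{DPW}. We also borrow the center of gravity method~\cite{Levin} with primal recovery~\cite{NOR}, and the idea of running copies of a method for all dyadic accuracies~\cite{RG}.

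Section~\ref{Sec:ASM} sets up the framework. The method for composite problems is analyzed in section~\ref{Sec:Defl}, and the method for smooth problems in section~\ref{Sec:Smooth}. Section~\ref{Sec:Ex} contains an application and a lower bound, and section~\ref{Sec:Conc} lists what remains open.

\section{Additive Schwarz methods}\label{Sec:ASM}
We follow the framework of~\cite{Park20,Park22}. For $1\le k\le N$, let $V_k$ be a reflexive Banach space and $R_k^*\colon V_k\to V$ a bounded linear operator with surjective adjoint, such that $V=\sumk R_k^*V_k$. The local solvers are specified by functionals $d_k,G_k\colon V_k\times V\to\overline{\mathbb R}$ that are proper, convex, and lower semicontinuous in the first argument. Let $D_F(u,v)=F(u)-F(v)-\langle F'(v),u-v\rangle$. The next three assumptions are in force throughout.

\begin{assumption}[stable decomposition]\label{A:stable}
There is $q>1$ such that every bounded convex $K\subset V$ has a constant $C_{0,K}>0$ with the following property. For $u,v\in K\cap\dom G$, one can write $u-v=\sumk\Rw$ with
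\[
\sumk d_k(w_k,v)\le\frac{C_{0,K}^q}{q}\|u-v\|^q,\qquad \sumk G_k(w_k,v)\le G(u)+(N-1)G(v).
\]
\end{assumption}

\begin{assumption}[strengthened convexity]\label{A:convex}
There is $\tau_0\in(0,1]$ such that, for $f\in\{F,G\}$, $v\in\dom G$, and $w_k\in V_k$,
\[
f\Bigl(v+\tau_0\sumk\Rw\Bigr)-f(v)\le\tau_0\sumk\bigl(f(v+\Rw)-f(v)\bigr).
\]
\end{assumption}

\begin{assumption}[local stability]\label{A:local}
There is $\omega>0$ such that $D_F(v+\Rw,v)\le\omega d_k(w_k,v)$ and $G(v+\Rw)\le G_k(w_k,v)$ for all $v\in\dom G$ and $w_k\in V_k$.
\end{assumption}

In~\cite{Park22}, Assumption~\ref{A:convex} is imposed on the sum $E$ only. The separate form always holds with $\tau_0=1/N$, and it is what the coloring argument proves for integral functionals. The two forms agree when $G$ is zero or an indicator function.

A \emph{sweep} with data $(v,r,a)\in\dom G\times V^*\times[1,\infty)$ solves the $N$ independent problems
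\begin{equation}\label{local}
\min_{w_k\in V_k}\bigl\{\langle r,\Rw\rangle+\omega d_k(w_k,v)+a\bigl(G_k(w_k,v)-G(v)\bigr)\bigr\}.
\end{equation}
It returns the \emph{correction} $w=\sumk\Rw$ and the \emph{decrement} $\Delta$, which is minus the sum of the minimal values. The usual local problems have $r=F'(v)$ and $a=1$.

\begin{lemma}\label{Lem:sweep}
Let $g\in V^*$, $f=F+aG+\langle g,\cdot\rangle$, and $r=F'(v)+g$. The problems~\eqref{local} are solvable if $f$ is coercive. The sweep satisfies
\begin{equation}\label{descent}
f(v+\tau_0w)\le f(v)-\tau_0\Delta.
\end{equation}
If $K$ is bounded and convex and $u,v\in K$, then
\begin{equation}\label{certificate}
\langle r,u-v\rangle+a\bigl(G(u)-G(v)\bigr)\ge-\Delta-\omega C_{0,K}^q\|u-v\|^q.
\end{equation}
\end{lemma}
\begin{proof}
By Assumption~\ref{A:local}, the $k$th objective in~\eqref{local} is at least $f(v+\Rw)-f(v)$. Since $R_k^*$ is bounded below, this gives solvability. Together with Assumption~\ref{A:convex}, it gives~\eqref{descent}. For~\eqref{certificate}, we may assume $u\in\dom G$ and insert the decomposition of Assumption~\ref{A:stable} into~\eqref{local}.
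\end{proof}

Fix $\uz\in\dom G$, and let $0<\epsilon<\zeta_0:=E(\uz)-E^*\le\bar\zeta$, where $\bar\zeta$ is known. Put
\[
K_0=\{u:E(u)\le E(\uz)\},\qquad R_0=\sup_{u\in K_0}\|u-u^*\|,\qquad \kappa=\frac{\omega C_{0,K}^q}{\tau_0^{q-1}}.
\]
As in~\cite{Park22}, $K$ is a bounded convex enlargement of $K_0$; we specify it in each section. We write $\log$ for $\log_2$, and $\lesssim$ hides constants that depend only on $q$ and on the exponent $p$ below.

Let $W\ne V$ be a subspace of finite dimension $m$, and let $p\ge q$. We compare the inequalities
\begin{align}
\frac\mu p\|u-u^*\|^p&\le E(u)-E^*,\label{sharp}\\
\frac{\mu_m}p\dist(u-u^*,W)^p&\le E(u)-E^*.\label{sharpW}
\end{align}
The first is the usual sharpness condition. It implies the second with $\mu_m=\mu$, so we always take $\mu_m\ge\mu$, and $\mu_0=\mu$. For a quadratic energy on a Euclidean space, $\mu$ is the smallest eigenvalue and the best $\mu_m$ is the $(m+1)$st smallest.

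After an initial phase, the method of~\cite{Park22} reaches the error $\epsilon$ in
\begin{equation}\label{old}
O\bigl((\kappa R_0^q/\epsilon)^{\frac1{q-1}}\bigr)
\end{equation}
sweeps. Under~\eqref{sharp}, the number is $O(\mathcal N(\mu))$, where
\begin{equation}\label{oldsharp}
\mathcal N(\mu)=\begin{cases}
\bigl(\tau_0^{-1}+(\kappa/\mu)^{\frac1{q-1}}\bigr)\log(2\bar\zeta/\epsilon),&p=q,\\[2pt]
\tau_0^{-1}\log(2\bar\zeta/\epsilon)+\bigl(\kappa\mu^{-\frac qp}\epsilon^{-\frac{p-q}p}\bigr)^{\frac1{q-1}},&p>q.
\end{cases}
\end{equation}
More precisely, \cite{Park22} replaces $\kappa$ by a mean over the accepted step sizes, which equals $\kappa$ in the worst case. For example, take $E(x)=\frac12(x_1^2+\mu x_2^2)$ with $\mu\le\frac12$, $N=\omega=\tau_0=1$, and $d_1(w,v)=\frac12|w|^2$. The backtracking test rejects every step size above $1$, so~\eqref{oldsharp} is attained, although $\mu_1=1$.

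The following lemma will limit the number of long moves.

\begin{lemma}\label{Lem:volume}
Let $x_1,\dots,x_n$ be vectors of norm at most $A\ge1$ in a normed space of dimension $m\ge1$. Let $t_i$ be the gauge of $x_i$ with respect to the convex hull of the unit ball and $\pm x_1,\dots,\pm x_{i-1}$. Then
\[
\prod_{i=1}^n\frac{1+t_i}{2\sqrt{m+1}}\le A^m.
\]
\end{lemma}
\begin{proof}
By John's theorem~\cite{John}, there are coordinates whose Euclidean norm satisfies $\|x\|\le|x|\le\sqrt m\|x\|$. Define $P_0=I$ and $P_i=(mP_{i-1}+x_ix_i^T)/(m+1)$. Then $P_{i-1}=\alpha_0I+\sum_{0<j<i}\alpha_jx_jx_j^T$ with convex weights $\alpha_j$. For $\xi=P_{i-1}^{-1}x_i$ and $\sigma_i=(x_i^T\xi)^{1/2}$, we have
\[
x_i=\alpha_0\xi+\sum_{0<j<i}\alpha_j(x_j^T\xi)x_j,\qquad t_i\le\alpha_0|\xi|+\sum_{0<j<i}\alpha_j|x_j^T\xi|\le\sigma_i,
\]
the last step by Jensen's inequality. Therefore
\[
\frac{\det P_i}{\det P_{i-1}}=\Bigl(\frac m{m+1}\Bigr)^m\Bigl(1+\frac{\sigma_i^2}m\Bigr)\ge\frac{(1+t_i)^2}{e(m+1)}.
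\]
Since $\operatorname{tr}P_n\le mA^2$, we have $\det P_n\le A^{2m}$, and the claim follows.
\end{proof}

\section{Deflation strategies}\label{Sec:Defl}
In this section $G$ is general. We set
\[
\rho(s)=\Bigl(\frac{ps}{\mu_m}\Bigr)^{\frac1p},\quad \Theta=\Bigl(\frac{\mu_m}\mu\Bigr)^{\frac1p},\quad J=\lceil\log(2\Theta)\rceil,\quad \Gamma=64(m+1),\quad X_0=(2^{p+4}\Theta)^{\frac1{p-1}}.
\]
Let $K$ be the closed ball about $u^*$ of radius $2X_0\Theta^2\rho(4\bar\zeta)$, and suppose that~\eqref{sharp} and~\eqref{sharpW} hold on $K$. The method is given $m,p,q,\mu,\mu_m,\kappa$, and $\tau_0$, but not $W$. On the boundary of $K$ the energy error exceeds $4\Theta^p\bar\zeta$, so convexity gives
\begin{equation}\label{sublevel}
E(u)-E^*\le s\le4\Theta^p\bar\zeta\quad\Longrightarrow\quad\|u-u^*\|\le\Theta\rho(s),\quad\dist(u-u^*,W)\le\rho(s).
\end{equation}

The method collects unit functionals $\phi_1,\dots,\phi_M\in V^*$, starting with $M=0$. The vector $\phi(u)=(\langle\phi_i,u\rangle)_{i=1}^M$ serves as a set of coarse coordinates. We hold these coordinates near a target $y\in\mathbb R^M$ by the penalized energy
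\[
\Psi=E+h,\qquad h(u)=H(\phi(u)-y),\qquad H(\xi)=\frac{\mu_m}p|\xi|_\infty^p.
\]
We will use Gr\"unbaum's theorem~\cite{Gru} in this form: a convex subset of a convex body in $\mathbb R^M$ that omits the centroid has at most $1-1/e$ times its volume.

The penalty couples the local problems, and Algorithm~\ref{Alg:step} decouples them with a multiplier. Given $v$, put $\xi=\phi(v)-y$ and
\[
\gamma(\lambda)=H(\xi)+H^*(\lambda)-\lambda\cdot\xi\ge0,
\]
where $H^*$ is the convex conjugate. The function $\gamma$ is continuous and coercive, and its minimum is zero.

\begin{algorithm}[ht]
\caption{Coupled Schwarz step}\label{Alg:step}
\begin{algorithmic}
\STATE Given $v\in\dom G$, $f=F+aG+\langle g,\cdot\rangle+\text{const}$, and $\eta>0$, set $w^0=0$ and $c_0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $\psi_t(\lambda)=\gamma(\lambda)-\min_{0\le i\le t}\{c_i+\lambda\cdot\phi(w^i)\}$ and $Z_t=\{\psi_t\le2\eta\}$.
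\IF{$\min\psi_t\ge\eta$}
\STATE Find convex weights $\alpha_i$ minimizing $\sum_i\alpha_ic_i+H(\xi+\sum_i\alpha_i\phi(w^i))$.
\STATE Return the point $v^+=v+\tau_0\sum_i\alpha_iw^i$.
\ENDIF
\STATE Let $\lambda$ be the centroid of $Z_t$. Sweep with $(v,\,F'(v)+g+\sum_i\lambda_i\phi_i,\,a)$ to get $w^{t+1}$ and $\Delta$.
\STATE If $\Delta\le2\eta$, return the multiplier $\lambda$. Otherwise set $c_{t+1}=-\Delta-\lambda\cdot\phi(w^{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Lem:step}
Suppose that, for every $\lambda\in Z_0$, the functional $x\mapsto f(x)-f(v)+\lambda\cdot\phi(x-v)$ is coercive and bounded below by $-A$. Then Algorithm~\ref{Alg:step} stops after at most $1+3M\ln(2+A/(\tau_0\eta))$ sweeps. If it returns a point, then
\[
(f+h)(v^+)\le(f+h)(v)-\tau_0\eta.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem:sweep}, the sweeps are well defined and
\begin{equation}\label{ci}
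f(v+\tau_0w^i)\le f(v)+\tau_0c_i.
\end{equation}
Since $H(\xi+z)-H(\xi)=\sup_\lambda\{\lambda\cdot z-\gamma(\lambda)\}$, the minimax theorem gives
\[
\min_\alpha\Bigl\{\sum_i\alpha_ic_i+H\Bigl(\xi+\sum_i\alpha_i\phi(w^i)\Bigr)-H(\xi)\Bigr\}=-\min\psi_t.
\]
The decrease now follows from~\eqref{ci} and the convexity of $f$ and $H$.

If $M=0$, one sweep suffices, so let $M\ge1$. By~\eqref{ci} and the hypothesis, $\psi_t\le2\eta+A/\tau_0$ on $Z_0$. As long as $\min\psi_t<\eta$, the set $Z_t$ therefore contains the image of $Z_0$ under the homothety of ratio $(2+A/(\tau_0\eta))^{-1}$ about a minimizer of $\psi_t$. On the other hand, $\Delta>2\eta$ implies that $Z_{t+1}$ omits the centroid of $Z_t$. Comparing volumes gives $t\le3M\ln(2+A/(\tau_0\eta))$.
\end{proof}

Algorithm~\ref{Alg:amp} decreases $\Psi$ by coupled steps and doubles the linearized model at each stall. Every model $\ell_j$ is a continuous affine functional plus a nonnegative multiple of $G$, so $f=E+\ell_j$ is a valid input for Algorithm~\ref{Alg:step}. For a starting point $v_0$ and a lower bound $\El\le E^*$, the parameters are
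\begin{equation}\label{param}
\begin{gathered}
s=\Psi(v_0)-\El,\qquad\varrho=\rho(2s),\qquad D=\Gamma\varrho,\qquad\beta=\frac s{8J},\\
\theta=\min\Bigl\{\frac1\Gamma,\ \frac1{\tau_0}\Bigl(\frac\beta{6\kappa D^q}\Bigr)^{\frac1{q-1}}\Bigr\},\qquad\eta=\frac{\theta\beta}6.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Amplified descent}\label{Alg:amp}
\begin{algorithmic}
\STATE Given $v_0$, $\El$, $\phi$, and $y$, set $v=v_0$, $\ell_0=0$, and $\bar\lambda=0$.
\FOR{$j=0,\dots,J-1$}
\WHILE{Algorithm~\ref{Alg:step} with input $(v,E+\ell_j,\eta)$ returns a point $v^+$}
\STATE If $\|v^+-v_j\|>D$, return the \emph{direction} $z=D(v^+-v_j)/\|v^+-v_j\|$.
\STATE If $\Psi(v^+)\le\El+7s/8$, return the \emph{point} $v^+$. Otherwise $v\leftarrow v^+$.
\ENDWHILE
\STATE Let $\lambda^j$ be the returned multiplier. Set $v_{j+1}=v$, $\bar\lambda\leftarrow2(\bar\lambda+\lambda^j)$, and
\STATE $\ell_{j+1}(u)=2\bigl[\langle F'(v),u-v\rangle+G(u)-G(v)+\ell_j(u)-\ell_j(v)+\lambda^j\cdot\phi(u-v)\bigr]$.
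\ENDFOR
\STATE Return the \emph{cut} $\bar\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Lem:amp}
Let $\El\le E^*$ and $0<s\le2\Theta^p\bar\zeta$. The number of sweeps in Algorithm~\ref{Alg:amp} is
\[
\lesssim\frac J{\tau_0\theta}\Bigl(1+M\log\frac{2\Theta J}{\tau_0\theta}\Bigr).
\]
Moreover, the output has the following properties.
\begin{enumerate}
\item[(a)] A direction $z$ satisfies $\|z\|=\Gamma\varrho$, $\dist(z,W)\le2\varrho$, and $|\phi(z)|_\infty\le2\varrho$.
\item[(b)] If $E^*\le\El+s/3$, a cut $\bar\lambda$ satisfies $\bar\lambda\cdot(y'-y)>0$ whenever $|y'-\phi(u^*)|_\infty\le2^{-p-5}\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Psi(u)\le\El+2s$, then both $E(u)-E^*$ and $h(u)$ are at most $2s$. By~\eqref{sublevel}, such a point satisfies
\begin{equation}\label{three}
\|u-u^*\|\le\Theta\varrho,\qquad\dist(u-u^*,W)\le\varrho,\qquad|\phi(u)-y|_\infty\le\varrho.
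\end{equation}
Write $\Phi_j=\Psi+\ell_j$. We prove by induction on $j$ that
\begin{equation}\label{inv}
\ell_j(v_j)=0,\qquad\ell_j(u)\ge-\beta\max\Bigl\{1,\frac{\|u-v_j\|}D\Bigr\}\ \ (u\in V),\qquad\Psi(v_j)\le\El+s+j\beta.
\end{equation}
This is clear for $j=0$. Assume it for some $j<J$, and let $v$ be a point at which Algorithm~\ref{Alg:step} is called in round $j$. The earlier steps of the round decreased $\Phi_j$, and neither stopping test has been met. Hence $\|v-v_j\|\le D$, and
\begin{equation}\label{band}
\El+\tfrac34s<\Psi(v)-\beta\le\Phi_j(v)\le\Psi(v_j).
\end{equation}
In particular, $v$ and $v_j$ satisfy~\eqref{three}.

We check the hypothesis of Lemma~\ref{Lem:step} for this call. Every $\lambda\in Z_0$ satisfies $H(\xi')\ge H(\xi)+\lambda\cdot(\xi'-\xi)-2\eta$ for all $\xi'$. Taking $\xi'=0$, and then all $\xi'$ with $|\xi'-\xi|_\infty\le\varrho$, we obtain
\begin{equation}\label{mult}
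\lambda\cdot\xi\ge h(v)-2\eta,\qquad|\lambda|_1\le2^{p+2}s/\varrho.
\end{equation}
For $x\in V$, let $X=\|x-u^*\|/(\Theta\varrho)$. By~\eqref{sharp} and convexity, $E(x)-\El\ge2sX\min\{X,X_0\}^{p-1}$. Both $\|x-v\|$ and $\|x-v_j\|$ are at most $(1+X)\Theta\varrho$, and $f=E+\ell_j$ satisfies $f(v)\le\El+2s$. With~\eqref{inv} and~\eqref{mult}, this yields
\[
f(x)-f(v)+\lambda\cdot\phi(x-v)\ge s\bigl(2X\min\{X,X_0\}^{p-1}-2^{p+3}\Theta(1+X)\bigr).
\]
By the choice of $X_0$, the right-hand side tends to infinity with $X$ and is at least $-2^{p+4}\Theta X_0s$. Thus Lemma~\ref{Lem:step} applies with $A=2^{p+4}\Theta X_0s$.

Suppose that the call returns a multiplier, so that its last sweep has $\Delta\le2\eta$. The left-hand side of~\eqref{certificate} for that sweep is $\ell_{j+1}(u)/2$. Given $u\in V$, put $\sigma=\max\{1,\|u-v\|/D\}$ and $u'=v+(\theta/\sigma)(u-v)$. Then $\|u'-v\|\le\theta D\le\varrho$, so $u'\in K$. By~\eqref{param}, $\omega C_{0,K}^q(\theta D)^q\le\eta$. Since $\ell_{j+1}$ is convex and vanishes at $v$, we get
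\[
\frac\theta\sigma\,\ell_{j+1}(u)\ge\ell_{j+1}(u')\ge-6\eta=-\theta\beta.
\]
Together with~\eqref{band}, this proves~\eqref{inv} for $j+1$.

Next we count the calls. The value $\Phi_j(v)$ starts at $\El+s$ and exceeds $\El+3s/4$ at every call. It falls by at least $\tau_0\eta$ with each accepted step, and it rises by at most $\beta$ when $j$ increases. The number of calls is therefore at most $J+1+3s/(8\tau_0\eta)\le20J/(\tau_0\theta)$. Lemma~\ref{Lem:step} gives the stated number of sweeps.

For (a), the point $x=v_j+z$ lies on the segment $[v_j,v^+]$. Convexity gives $\Phi_j(x)\le\Psi(v_j)$, and~\eqref{inv} gives $\Psi(x)\le\Psi(v_j)+\beta\le\El+2s$. Now apply~\eqref{three} to $x$ and $v_j$.

For (b), the convexity of $F$ and the first inequality in~\eqref{mult} imply
\[
\tfrac12\ell_{j+1}(u^*)\le\ell_j(u^*)+E^*-\Phi_j(v_{j+1})+2\eta+\lambda^j\cdot(\phi(u^*)-y).
\]
Here $E^*-\Phi_j(v_{j+1})+2\eta\le s/3-3s/4+s/24<-s/4$. By the second inequality in~\eqref{mult}, replacing $\phi(u^*)$ with $y'$ changes the last term by at most $s/8$. Hence
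\[
\ell_{j+1}(u^*)\le2\bigl(\ell_j(u^*)+\lambda^j\cdot(y'-y)-s/8\bigr),
\]
and so $\ell_J(u^*)\le\bar\lambda\cdot(y'-y)-2^Js/8$. On the other hand, \eqref{three} and~\eqref{inv} give $\ell_J(u^*)\ge-\Theta s/8$. Since $2^J\ge2\Theta$, (b) follows.
\end{proof}

Each output is useful. A point lowers $\Psi$, a cut helps to locate $\phi(u^*)$, and a direction reveals a part of $W$ that $\phi$ does not yet see. Algorithm~\ref{Alg:main} combines the three.

\begin{algorithm}[ht]
\caption{Additive Schwarz method for~\eqref{model} with deflation}\label{Alg:main}
\begin{algorithmic}
\STATE Set $u=\uz$, $\zeta=\bar\zeta$, and $M=0$.
\WHILE{$\zeta>\epsilon$}
\STATE Begin a \emph{phase}: set $\El=E(u)-\zeta$ and $Y=\{y\in\mathbb R^M:|y-\phi(u)|_\infty\le\Theta\rho(\zeta)\}$.
\FOR{$i=0,\dots,\lfloor3M\ln(2^{p+6}\Theta)\rfloor$}
\STATE Let $y$ be the centroid of $Y$. Run Algorithm~\ref{Alg:amp} from $u$, and again from each point that it returns, until one of the following occurs.
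\STATE (i) It returns a point $v$ with $\Psi(v)\le\El+3\zeta/4$. Set $u\leftarrow v$ and leave the for loop.
\STATE (ii) It returns a direction $z$. Append a unit functional with $\langle\phi_{M+1},z\rangle=\|z\|$, increase $M$, and begin a new phase with the same $u$ and $\zeta$.
\STATE (iii) It returns a cut $\bar\lambda$. Set $Y\leftarrow\{y'\in Y:\bar\lambda\cdot(y'-y)>0\}$, and leave the for loop if $Y=\emptyset$.
\ENDFOR
\STATE $\zeta\leftarrow3\zeta/4$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{Lem:phase}
Throughout Algorithm~\ref{Alg:main}, we have $E(u)-E^*\le\zeta$ and $M\le2m$.
\end{lemma}
\begin{proof}
Suppose that $E(u)-E^*\le\zeta$ when a phase begins. Then $\El\le E^*$, and $\phi(u^*)\in Y$ by~\eqref{sublevel}. Every run of Algorithm~\ref{Alg:amp} in the phase has
\begin{equation}\label{srange}
3\zeta/4<s\le(1+\Theta^p)\zeta,
\end{equation}
so Lemma~\ref{Lem:amp} applies, with $\varrho\ge\rho(\zeta)$. In case (i), the new error is at most $3\zeta/4$. In case (ii), $u$ and $\zeta$ do not change.

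It remains to consider a phase in which only case (iii) occurs. Assume that $E(u)-E^*>3\zeta/4$. Then $E^*<\El+\zeta/4<\El+s/3$ in every run. If $M=0$, this already contradicts Lemma~\ref{Lem:amp}(b). If $M\ge1$, that lemma shows that $Y$ always contains a cube of side $2^{-p-5}\rho(\zeta)$. Thus $Y$ keeps at least the fraction $(2^{p+6}\Theta)^{-M}$ of its initial volume. After more than $3M\ln(2^{p+6}\Theta)$ cuts, this contradicts Gr\"unbaum's theorem. Hence $E(u)-E^*\le3\zeta/4$, and the first claim follows by induction.

If $m=0$, Lemma~\ref{Lem:amp}(a) rules out case (ii). Let $m\ge1$, let $\phi_i$ come from the direction $z$, and choose $x\in W$ with $\|z-x\|\le2\varrho$. Then
\[
\langle\phi_i,x\rangle\ge(\Gamma-2)\varrho,\qquad|\langle\phi_j,x\rangle|\le4\varrho\ \ (j<i),\qquad\|x\|\le2\Gamma\varrho.
\]
Apply Lemma~\ref{Lem:volume} to the vectors $\Gamma\phi_j|_W$ in $W^*$. Evaluation at $x$ shows that $t_i\ge(\Gamma-2)/4$. Each factor in that lemma is thus at least $\Gamma/(8\sqrt{m+1})=\Gamma^{1/2}$, and so $\Gamma^{M/2}\le\Gamma^m$.
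\end{proof}

We can now replace $\mu$ by $\mu_m$ in~\eqref{oldsharp}.

\begin{theorem}\label{Thm:main}
Suppose that Assumptions~\ref{A:stable}--\ref{A:local} hold, and that~\eqref{sharp} and~\eqref{sharpW} hold on the ball $K$ for some subspace $W$ of dimension $m$. Then Algorithm~\ref{Alg:main} ends with $E(u)-E^*\le\epsilon$, and its total number of sweeps is
\[
\lesssim(1+m\Lambda)^{3+\frac q{q-1}}\,\mathcal N(\mu_m),\qquad\Lambda=\log\Bigl(2(m+1)\,\frac{\mu_m}\mu\,\mathcal N(\mu_m)\Bigr).
\]
\end{theorem}
\begin{proof}
The error bound is Lemma~\ref{Lem:phase}. Put $q'=q/(q-1)$ and $T(\zeta)=\tau_0^{-1}+(\kappa\rho(\zeta)^q/\zeta)^{1/(q-1)}$. By~\eqref{param}, \eqref{srange}, and $p\ge q$, every run of Algorithm~\ref{Alg:amp} has
\[
\frac J{\tau_0\theta}\lesssim(\Gamma J)^{q'}T(\zeta),\qquad T(\zeta)\lesssim\mathcal N(\mu_m).
\]
By Lemma~\ref{Lem:amp}, such a run costs $\lesssim(\Gamma J)^{q'}(1+m\Lambda)T(\zeta)$ sweeps. A returned point reduces $s$ by the factor $7/8$, so~\eqref{srange} allows $\lesssim J$ runs per centroid. A phase uses $\lesssim1+mJ$ centroids. Each value $\zeta=(3/4)^i\bar\zeta>\epsilon$ is used in at most $1+2m$ phases, and the sum of $T(\zeta)$ over these values is $\lesssim\mathcal N(\mu_m)$. The total is therefore
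\[
\lesssim(1+2m)(1+mJ)\,J\,(\Gamma J)^{q'}(1+m\Lambda)\,\mathcal N(\mu_m).
\]
We conclude by noting that $J\lesssim\Lambda$, and that $J=1$ if $m=0$.
\end{proof}

\begin{remark}
For $m=0$, the bound has the order of~\eqref{oldsharp}. Besides sweeps, the method evaluates $F$, $F'$, $G$, and the norm, and it forms at most $2m$ norming functionals. For Lebesgue and Sobolev norms, these functionals are given by explicit formulas. All centroids are taken in dimension at most $2m$, and no global problem on $V$ is solved.
\end{remark}

\section{Further improvement for smooth problems}\label{Sec:Smooth}
Now let $G=0$ and $G_k=0$, so that a sweep depends only on $(v,r)$. Steps along earlier corrections are always feasible in this case. We can therefore replace the coarse coordinates by a coarse space $U_n$, the span of all earlier corrections. We take $K=u^*+(3/\tau_0)(K_0-u^*)$ and write
\[
A_n=\uz+U_n,\qquad S_n=\{v\in A_n:E(v)\le E(\un)+\delta\},\qquad E_\ell(v)=E(v)+\langle\ell,v-\uz\rangle.
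\]

Let $\bar n$ be a cap on the number of iterations. A \emph{probe} is a pair $(\delta,T)$ of integer powers of two with $\epsilon/4<\delta\le\bar\zeta$ and $1\le T\le\bar n$. Each probe stores its own \emph{tilt} $\ell\in V^*$ and its own list of residuals. The probes are split into $B$ batches, which Algorithm~\ref{Alg:smooth} visits cyclically. If $B=1$, an iteration consists of $O(\log(2\bar\zeta/\epsilon)\log(2\bar n))$ independent sweeps. If each batch is a single probe, it consists of two. We assume for now that the local problems are solvable; see Remark~\ref{Rem:solv}.

\begin{algorithm}[ht]
\caption{Additive Schwarz method with deflation for smooth problems}\label{Alg:smooth}
\begin{algorithmic}
\STATE Set $U_0=\{0\}$.
\FOR{$n=0,\dots,\bar n-1$}
\STATE Sweep with $(\un,E'(\un))$.
\FOR{each probe $(\delta,T)$ in batch $n\bmod B$}
\STATE On the first visit, or if $\lfloor E(\un)/\delta\rfloor$ has changed since the last visit, set $\ell=0$ and empty the list.
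\STATE While $\max_{v\in S_n}|\langle\ell,v-\uz\rangle|>\delta/4$, halve $\ell$ and empty the list.
\IF{the list has $T$ entries}
\STATE \emph{Renew} the tilt: replace $\ell$ by twice the mean of the list, and empty the list.
\ELSE
\STATE Find $v\in\argmin_{A_n}E_\ell$, append $r=E'(v)+\ell$ to the list, and sweep with $(v,r)$.
\ENDIF
\ENDFOR
\STATE Add the new corrections to $U_n$ to get $U_{n+1}$, and find $u^{(n+1)}\in\argmin_{A_{n+1}}E$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The halving loop is a backtracking on the tilt, and it ends because $S_n$ is compact. Afterwards $E_\ell(\un)\le E(\un)+\delta/4$, whereas $E_\ell\ge E(\un)+3\delta/4$ on the relative boundary of $S_n$. By convexity,
\begin{equation}\label{coarse}
\emptyset\ne\argmin_{A_n}E_\ell\subset S_n,\qquad\Bigl|\min_{A_n}E_\ell-E(\un)\Bigr|\le\frac\delta4.
\end{equation}
Every residual computed in iteration $n$ vanishes on $U_n$.

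\begin{lemma}\label{Lem:res}
For $0<\delta\le\zeta_0$, the set $\{E\le E^*+\delta\}$ contains the ball about $u^*$ of radius $(\delta/\kappa)^{1/q}$. If $E(v)-E^*\le2\zeta_0$ and $0<t\le(\zeta_0/\kappa)^{1/q}$, then a sweep with $(v,r)$ satisfies
\[
t\|r\|\le\tau_0\Delta+\kappa t^q.
\]
\end{lemma}
\begin{proof}
For $u\in K_0$, apply Assumption~\ref{A:stable} to the points $u^*+(u-u^*)/\tau_0$ and $u^*$. Since $E'(u^*)=0$, the other two assumptions give $E(u)-E^*\le\kappa\|u-u^*\|^q$. Every ray from $u^*$ meets the level $E^*+\delta$, so the first claim follows. Next, $v\in u^*+2(K_0-u^*)$ and $3/\tau_0-2\ge1/\tau_0$. Hence $K$ contains the ball of radius $t/\tau_0$ about $v$. Apply~\eqref{certificate} on this ball and multiply by $\tau_0$.
\end{proof}

Put $\chi=1$ if $V$ is a Hilbert space, and $\chi=\sqrt{m+1}$ otherwise.

\begin{lemma}\label{Lem:dist}
Let $\Theta\ge1$, and let $z_1,\dots,z_n\in V$ satisfy $\|z_i\|\le\Theta$ and $\dist(z_i,W)\le1$. Then the distances $h_i=\dist(z_i,\spn\{z_j:j<i\})$ satisfy $\prod_i(h_i/(2\chi))\le(2\Theta)^m$.
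\end{lemma}
\begin{proof}
We may assume $m\ge1$. Choose $x_i\in W$ with $\|z_i-x_i\|\le1$, and let $t_i$ be the gauges of Lemma~\ref{Lem:volume}. Replacing each $x_j$ by $z_j$ in the representation of $x_i$ shows that $h_i\le1+t_i$. This settles the Banach case.

In the Hilbert case, let $Z\colon\mathbb R^n\to V$ have columns $z_i$, and let $\Pi$ be the orthogonal projection onto $W$. Choose an orthonormal basis $(b_i)$ of $\mathbb R^n$ with $\Pi Zb_i=0$ for $i>m$. Put $\sigma_i=\|Zb_i\|^2/\Theta^2$ for $i\le m$ and $\sigma_i=\|Zb_i\|^2$ for $i>m$. The Hilbert--Schmidt norms of $Z$ and $(I-\Pi)Z$ show that $\sum_i\sigma_i\le2n$. By Hadamard's inequality, $\prod_ih_i^2=\det Z^*Z\le\Theta^{2m}\prod_i\sigma_i\le\Theta^{2m}2^n$.
\end{proof}

Let $n_\epsilon$ be the number of indices $n<\bar n$ with $E(\un)-E^*>\epsilon$. We group these indices by energy. The maximal dyadic intervals $[j\delta,(j+1)\delta)$ with $j\delta-E^*\ge\delta$ partition $(E^*,\infty)$. Maximality gives $j\delta-E^*<3\delta$. Hence each length occurs at most twice, and the lengths do not increase toward $E^*$. A \emph{stage} of scale $\delta$ is a nonempty set consisting of all those indices whose energies lie in one such interval of length $\delta$. In a stage we have
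\begin{equation}\label{stage}
\delta\le E(\un)-E^*<4\delta,\qquad\epsilon/4<\delta\le\zeta_0,
\end{equation}
and so $E-E^*\le\min\{5\delta,2\zeta_0\}$ on $S_n$.

For the rest of the section, $\rho(\delta)>0$ and $\Theta\ge1$ denote any quantities such that, for $\epsilon/4<\delta\le\zeta_0$,
\begin{equation}\label{profile}
E(u)-E^*\le\delta\quad\Longrightarrow\quad\dist(u-u^*,W)\le\rho(\delta),\quad\|u-u^*\|\le\Theta\rho(\delta).
\end{equation}
Let $T_\delta$ be the smallest power of two with
\begin{equation}\label{Tdelta}
T_\delta\ge\Bigl(\frac{\kappa\,(2^{10}\chi\rho(\delta))^q}\delta\Bigr)^{\frac1{q-1}}.
\end{equation}
The right-hand side is at least $1$, by Lemma~\ref{Lem:res} and $W\ne V$.

\begin{lemma}\label{Lem:mean}
Let $n_1<\dots<n_{T+1}$ lie in a stage of scale $\delta$, where $T=T_\delta$, and let $\ell$ satisfy~\eqref{coarse} at each of these indices. Suppose that, for $i\le T$, iteration $n_i$ sweeps with $v_i\in\argmin_{A_{n_i}}E_\ell$ and $r_i=E'(v_i)+\ell$. Then $g=\frac2T\sum_{i=1}^Tr_i$ vanishes on $U_{n_1}$, and
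\begin{equation}\label{small}
\|g\|\le\frac{6\delta}{2^{10}\chi\rho(\delta)}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear. The $i$th correction lies in $U_{n_{i+1}}$. Thus~\eqref{descent} and~\eqref{coarse} give
\begin{equation}\label{telescope}
\tau_0\sum_{i=1}^T\Delta_i\le\min_{A_{n_1}}E_\ell-\min_{A_{n_{T+1}}}E_\ell\le\frac{3\delta}2\le2\delta.
\end{equation}
Average the estimate of Lemma~\ref{Lem:res} with $t=(\delta/(\kappa T))^{1/q}$. This yields $\|g\|\le6\delta/(tT)=6\delta(\kappa/(\delta T^{q-1}))^{1/q}$, and~\eqref{Tdelta} gives~\eqref{small}.
\end{proof}

The next lemma says that a long stage must enlarge the coarse space by long vectors that lie close to $W$.

\begin{lemma}\label{Lem:stage}
Let $\{n',\dots,n''\}$ be a stage of scale $\delta$ with $\nu>T_\delta$ elements, and let $E(x)-E^*\le\delta/2$. There are finitely many $z_i\in U_{n''}+\spn\{x-\uz\}$ with $\|z_i\|\le\Theta$, $\dist(z_i,W)\le1$, and
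\[
\sum_i\log\frac{\dist(z_i,\,U_{n'}+\spn\{z_j:j<i\})}{2\chi}\ge\frac\nu{4BT_\delta}.
\]
\end{lemma}
\begin{proof}
Write $T=T_\delta$. Suppose that $g$ satisfies~\eqref{small} and vanishes on $U_n$ for some $n\ge n'$. Suppose also that $E(v)-E^*\le5\delta$ and $|\langle g,v-\uz\rangle|\ge2^j\delta/8$ for some integer $j$. By convexity, \eqref{stage}, and~\eqref{profile}, the vector $z=(v-u^{(n')})/(10\rho(\delta))$ has $\|z\|\le\Theta$ and $\dist(z,W)\le1$. Moreover,
\[
\dist(z,U_n)\ge|\langle g,z\rangle|/\|g\|\ge2^j\cdot2\chi.
\]
In this situation we say that $v$ \emph{gains $j$ over $U_n$}.

Since $T<\bar n$, the pair $(\delta,T)$ is a probe, and it enters the stage with zero tilt. Define $Q(g)=\langle g,\uz-x\rangle$. Each residual $r=E'(v)+\ell$ of this probe in the stage satisfies
\begin{equation}\label{Q}
Q(r)=\langle r,v-x\rangle\ge E(v)-E(x)+\langle\ell,v-\uz\rangle+Q(\ell)\ge Q(\ell)+\delta/4.
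\end{equation}
The same holds for the untilted sweeps, with $\ell=0$.

Let $g_1,\dots,g_C$ be the tilts that the probe creates by renewal in the stage. Let $n_c$ be the first iteration that contributes to $g_c$, and let $j_c$ be the number of times $g_c$ is halved in the stage. By Lemma~\ref{Lem:mean}, $g_c$ vanishes on $U_{n_c}$ and satisfies~\eqref{small}. Put $\Sigma=\max\{C+1,\sum_cj_c\}$. The list is started at most $1+C+\sum_cj_c$ times, so the probe is visited at most $T(1+C+\sum_cj_c)+C\le3T\Sigma$ times. Hence $\nu\le B(3T\Sigma+1)\le4BT\Sigma$, and it suffices to find a total gain of $\Sigma$.

If $C=0$, apply Lemma~\ref{Lem:mean} and~\eqref{Q} to the first $T$ untilted sweeps. They show that $x$ gains $1$ over $U_{n'}$.

Let $C\ge1$. If $j_c\ge1$, the point that causes the last halving of $g_c$ gains $j_c$ over $U_{n_c}$. For $c<C$, this point lies in $A_{n_{c+1}}$, because halving empties the list. These points therefore give a sequence with total gain $\sum_cj_c$. Next, \eqref{Q} implies $Q(g_1)\ge\delta/2$ and $Q(g_{c+1})\ge2^{1-j_c}Q(g_c)$. Hence $x$ gains $C+1-\sum_{c<C}j_c$ over $U_{n_C}$. The points with $c<C$, followed by $x$, give a second sequence with total gain $C+1$. We take the better of the two sequences.
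\end{proof}

\begin{theorem}\label{Thm:smooth}
Suppose that Assumptions~\ref{A:stable}--\ref{A:local} hold with $G=G_k=0$. Algorithm~\ref{Alg:smooth} satisfies the following bounds simultaneously for all $m$ and all subspaces $W\ne V$ of dimension $m$.
\begin{enumerate}
\item With $R_m=\sup_{u\in K_0}\dist(u-u^*,W)$,
\[
n_\epsilon\lesssim\Bigl(\frac{\chi^q\kappa R_m^q}\epsilon\Bigr)^{\frac1{q-1}}\Bigl(1+Bm\log\frac{2R_0}{R_m}\Bigr).
\]
\item If~\eqref{sharp} and~\eqref{sharpW} hold on $K_0$ and $\Theta=(\mu_m/\mu)^{1/p}$, then
\[
n_\epsilon\lesssim\begin{cases}
(\chi^q\kappa/\mu_m)^{\frac1{q-1}}\bigl(\log(2\zeta_0/\epsilon)+Bm\log(2\Theta)\bigr),&p=q,\\[2pt]
\bigl(\chi^q\kappa\mu_m^{-\frac qp}\epsilon^{-\frac{p-q}p}\bigr)^{\frac1{q-1}}\bigl(1+Bm\log(2\Theta)\bigr),&p>q.
\end{cases}
\]
\item If only~\eqref{sharpW} holds on $K_0$, the bounds of part~2 hold with $\Theta=1+R_0(4\mu_m/(p\epsilon))^{1/p}$.
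\end{enumerate}
\end{theorem}
\begin{proof}
Number the stages chronologically. For stage $i$, of scale $\delta$, let $x$ be the first iterate of stage $i+6$, or $u^*$ if that stage does not exist. Stage $i+6$ has scale at most $\delta/8$, so $E(x)-E^*\le\delta/2$ by~\eqref{stage}. Apply Lemma~\ref{Lem:stage} to every stage with more than $T_\delta$ elements.

Fix a residue class of $i$ modulo $6$. The vectors obtained from one stage lie in the coarse space at the start of every later stage of the class. We may thus concatenate them and apply Lemma~\ref{Lem:dist}. It shows that the sum of $\nu/(4BT_\delta)$ over the long stages of the class is at most $m\log(2\Theta)$. Adding the six classes and the short stages, we get
\[
n_\epsilon\le2\sum_\delta T_\delta+24Bm\log(2\Theta)\max_\delta T_\delta,
\]
where $\delta$ runs over the powers of two in $(\epsilon/4,\zeta_0]$. For part~1, \eqref{profile} holds with $\rho=R_m$ and $\Theta=R_0/R_m$. For parts~2 and~3, it holds with $\rho(\delta)=(p\delta/\mu_m)^{1/p}$ and the stated $\Theta$. Since $T_\delta$ is at most twice the right-hand side of~\eqref{Tdelta}, summation completes the proof.
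\end{proof}

The infimum of $R_m$ over $W$ is the Kolmogorov $m$-width of $K_0-u^*$, and $m=0$ gives back the order of~\eqref{old}. For $p=q$, part~3 gives a number of sweeps that is polylogarithmic in $1/\epsilon$, however degenerate the energy is along $W$.

\begin{remark}\label{Rem:solv}
The tilted local problems need not be solvable. Define $\Delta$ through their infima, and choose any $w_k$ whose objective values add up to at most $\max\{-\Delta+\delta/(2T),-2\delta/\tau_0\}$. The estimate~\eqref{descent} holds with this sum in place of $-\Delta$. In Lemma~\ref{Lem:mean} the total decrease is at most $3\delta/2$, so the maximum is always the first term. Hence $\tau_0\sum_i\Delta_i\le2\delta$, which is all that was used.
\end{remark}

\begin{remark}\label{Rem:linear}
Let $q=2$, and let each $d_k$ be a coercive quadratic form independent of $v$. Then $\Delta$ is a quadratic form in $r$. The residuals in Lemma~\ref{Lem:mean} are orthogonal for this form, since each of them annihilates the earlier corrections (cf.~\cite{DT}). By~\eqref{telescope}, their mean has $\tau_0\Delta\le2\delta/T^2$. Lemma~\ref{Lem:res} with $t=(\delta/\kappa)^{1/2}/T$ then gives $\|g\|\le6(\kappa\delta)^{1/2}/T$. Thus the exponent $1/(q-1)$ in~\eqref{Tdelta} and Theorem~\ref{Thm:smooth} improves to $1/2$. In a Hilbert space with $p=2$ and $B=1$, we obtain
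\begin{equation}\label{CG}
n_\epsilon\lesssim\sqrt{\frac\kappa{\mu_m}}\Bigl(\log\frac{2\zeta_0}\epsilon+m\log\frac{2\mu_m}\mu\Bigr),
\end{equation}
which has the form of the conjugate gradient estimates in~\cite{AL}.
\end{remark}

\section{Examples}\label{Sec:Ex}
We first consider an obstacle problem with high contrast. Let $\Omega$ be a bounded domain, and let $D_1,\dots,D_m\Subset\Omega$ be Lipschitz domains with disjoint closures. Put $\alpha=\hat\alpha\ge2$ on the $D_i$ and $\alpha=1$ elsewhere. On $V=H_0^1(\Omega)$, define
\[
F(u)=\int_\Omega\bigl(\alpha\,\varphi(\nabla u)-fu\bigr)\,dx,\qquad\|u\|^2=\int_\Omega\alpha\,(|\nabla u|^2+u^2)\,dx.
\]
Here $f\in L^2(\Omega)$, and the Hessian of $\varphi\in C^2$ lies between two positive multiples of the identity. Let $G$ be the indicator function of a nonempty set $\{u\in V:u\ge\psi\}$. We use exact local solvers on a fixed overlapping one-level decomposition, which need not be aligned with the $D_i$. The constants below may depend on the geometry and on $\varphi$, but not on $\hat\alpha$.

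Multiplying $u-v$ by a nonnegative Lipschitz partition of unity verifies Assumption~\ref{A:stable} on all of $V$ with $q=2$. Coloring verifies Assumption~\ref{A:convex}, and so $\kappa=O(1)$. For $z=u-u^*$, strong convexity gives $E(u)-E^*\ge c\int_\Omega\alpha|\nabla z|^2$. Friedrichs' inequality then gives~\eqref{sharp} with $p=2$ and $\mu$ of order $1/\hat\alpha$. Thus~\eqref{oldsharp} is of order $\hat\alpha\log(2\bar\zeta/\epsilon)$.

Choose $\pi_i\in C_c^\infty(\Omega)$ equal to $1$ on $D_i$ and to $0$ on the other inclusions, and let $W=\spn\{\pi_i\}$. Let $\bar z_i$ be the mean of $z$ on $D_i$. Poincar\'e's inequality on each $D_i$ and Friedrichs' inequality on $\Omega$ give
\[
\Bigl\|z-\sum_i\bar z_i\pi_i\Bigr\|^2\le C\int_\Omega\alpha|\nabla z|^2\,dx.
\]
Hence~\eqref{sharpW} holds with $\mu_m$ independent of $\hat\alpha$. By Theorem~\ref{Thm:main}, $O((\log\hat\alpha)^5\log(2\bar\zeta/\epsilon))$ sweeps suffice; to obtain this form, apply the theorem once for each halving of $\bar\zeta$. Without the obstacle, Theorem~\ref{Thm:smooth} with $B=1$ gives $O(\log\hat\alpha+\log(2\zeta_0/\epsilon))$ iterations.

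Next, we show that the order of~\eqref{CG} is attained. Take positive integers $m,b,l$ with $l\ge b\log(8ml)$, and put $d=2ml-1$. On $\mathbb R^d$, with $x_0=1$ and $x_{d+1}=0$, let
\[
E(x)=\frac12\sum_{i=0}^dc_i(x_{i+1}-x_i)^2,\qquad c_i=e^{\dist(i+1/2,\,2l\mathbb Z)/b},\qquad\|x\|^2=\sum_{i=1}^d(c_{i-1}+c_i)x_i^2.
\]
Use the coordinate subspaces, exact local solvers, and $\uz=0$. Then we may take $\tau_0=1/2$ and $\kappa=2$, and $\zeta_0\le1$.

Consider any method whose points lie in the span of earlier local corrections and whose data $r$ are linear combinations of gradients at such points. It may perform any number of independent sweeps per iteration. Its $n$th iterate is supported on the first $n$ coordinates. The weights are symmetric, so for $n<ml$ the Cauchy--Schwarz inequality gives
\[
E(\un)\ge\frac12\Bigl(\sum_{i<ml}c_i^{-1}\Bigr)^{-1}=2E^*,\qquad E^*\ge\frac1{4ml}.
\]
At least $ml$ iterations are therefore needed for $\epsilon=1/(8ml)$.

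To evaluate~\eqref{CG}, write $\mathcal E(z)=\sum_ic_i(z_{i+1}-z_i)^2$, where $z_0=z_{d+1}=0$. Suppose that $z$ vanishes at the $m$ nodes $P=l,3l,\dots,(2m-1)l$. For $1\le j\le l$ we have
\[
\sqrt{c_{P+j-1}}\,|z_{P+j}|\le\sum_{i=0}^{j-1}e^{-(j-1-i)/(2b)}\sqrt{c_{P+i}}\,|z_{P+i+1}-z_{P+i}|,
\]
and the mirror estimate holds to the left of $P$. Young's convolution inequality gives $\|z\|^2\le18b^2\mathcal E(z)$. By the Courant--Fischer theorem, \eqref{sharpW} holds with $\mu_m=1/(18b^2)$ when $W$ is spanned by the $m$ lowest eigenvectors. For arbitrary $z$ we have $z_i^2\le d\,\mathcal E(z)$, so~\eqref{sharp} holds with $\mu=e^{-l/b}/(18(2ml)^2)$. Thus $\log(2\mu_m/\mu)\lesssim l/b$, and the right-hand side of~\eqref{CG} is $O(ml)$. In particular, neither the factor $m$ nor the logarithm of $\mu_m/\mu$ can be dropped.

\section{Conclusion}\label{Sec:Conc}
We have shown that a few flat directions of the energy cost an additive Schwarz method only a polylogarithmic factor, even when they are unknown and the problem is nonsmooth. The sharpness constant in the estimates of~\cite{Park22} can be replaced by its counterpart modulo any finite-dimensional subspace. For smooth problems, the radius of the initial sublevel set can likewise be replaced by a width.

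We do not know whether the width estimate extends to nonsmooth $G$, or what the best power of $m\Lambda$ in Theorem~\ref{Thm:main} is. Our analysis assumes exact centroids and exact coarse solves, and the constants have not been optimized. An analysis of inexact variants and a numerical study remain to be done.

\end{document}
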